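# On Perceptual Lossy Compression Beyond MSE: Exact Worst-Case Costs and a One-Bit Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

For mean square error (MSE) and without shared randomness, Yan et al. (2021) proved that perfect perceptual quality doubles the optimal distortion, that a classical encoder remains optimal, and that posterior sampling is an optimal decoder. We determine how far these results extend to any nondegenerate symmetric per-pixel distortion, in the worst case over finite sources with dependent pixels. Three constants $\alpha,\beta,\kappa$ of the distortion give exact answers at every block length. *1)* The cost of perfect perception has infimum $\alpha$ and supremum $\beta$. *2)* Posterior sampling, with its best encoder, loses a factor $(1+\kappa)/2$. *3)* A classical encoder, with its best decoder, loses a factor $\beta/\alpha$, which the best per-pixel training loss reduces to $\kappa$. For one-shot coding, no source-independent encoder loss, even on deep features, guarantees a factor below $(1+\kappa)/2$. Thus posterior sampling is always optimal exactly when the distortion is a squared Hilbert distance. Otherwise it can need linearly many bits to match a one-bit code. However, sending one extra bit and flipping it before sampling removes the loss.

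## 1. Introduction

A codec has perfect perceptual quality when its output is distributed like its input. Blau and Michaeli (2019) showed that this requirement at most doubles the optimal MSE. Yan et al. (2021), and independently Theis and Agustsson (2021), showed that without shared randomness the factor is exactly two. Yan et al. also derived an optimal two-stage design. An encoder is first trained for distortion alone. A generator is then trained, with no distortion loss, to sample the source given the codeword.

This design has become a basic principle of the field (Chen and Khisti, 2026). Its justification uses squared error, whereas codecs are also evaluated by absolute error, SSIM, feature distances and maximum error. We therefore ask two questions.

1. For a given distortion measure, by how much can the doubling law and each stage of the design fail?
2. Can a different training loss or a different decoding rule restore optimality?

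We study symmetric distortions averaged over pixels, finite sources, and codes without shared randomness.

First, we find the exact worst-case constants for the cost of perception, for posterior sampling, and for an encoder trained with any per-pixel loss. For example, under every metric distortion a classical encoder loses a factor of exactly 2. Under $|a-b|^p$ with $p\ge2$, posterior sampling loses exactly $(1+2^{p-2})/2$.

Second, we obtain converses to all three results of Yan et al. The doubling law and the optimality of classical encoders are equivalent, and they characterize MSE up to a change of coordinates. For squared distance on a complete geodesic space, "at most doubling" characterizes nonnegative curvature, and "at least doubling" characterizes global nonpositive curvature. Unless the distortion is a squared Hilbert distance, no source-independent loss on whole images makes one-shot encoders always optimal.

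Finally, we show that the distortion-free generator can be kept for every symmetric distortion, at the price of one bit per block. It must be run on a different codeword from the one received.

The upper bounds are short extensions of the reversal argument of Yan et al. The main contribution is the matching lower bounds. Section 4.2 compares the results with earlier work.

## 2. Preliminaries

### 2.1 Sources, Distortion and Perceptual Quality

Let $\mathcal A$ be a set with at least two elements. We call its elements pixels, although they may be patches or frames. The distortion $\Delta:\mathcal A^2\to[0,\infty)$ is symmetric and vanishes on the diagonal. It is also nondegenerate:
$$\inf_c\,[\Delta(a,c)+\Delta(b,c)]>0\quad\text{for }a\ne b .$$
On strings, $\Delta$ is averaged over coordinates. All laws have finite support, and logarithms are binary.

A source is a random image $X\in\mathcal A^N$, and $Y$ is a block of $t$ independent copies. A code of rate $R$ is a Markov chain $Y\to Z\to\hat Y$ with $H(Z)\le tR$. It has perfect perception if $p_{\hat Y}=p_Y$. We write

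- $D_t(R,\infty)$ for the infimum of $\mathbb E\Delta(Y,\hat Y)$ over all codes of rate $R$;
- $D_t(R,0)$ for the infimum under perfect perception;
- $D_t^{\rm ps}(R)$ for the infimum under posterior sampling, $p_{\hat Y|Z}=p_{Y|Z}$;
- $D(E)$ for the least distortion of a perfect-perception decoder for a fixed encoder $E$.

For MSE, Yan et al. show that $D_t^{\rm ps}(R)=D_t(R,0)=2D_t(R,\infty)=D(E)$ whenever $E$ is MSE-optimal.

### 2.2 Training Losses

A *pixel loss* is a function $\ell:\mathcal A\times\mathcal B\to[0,\infty)$, with any prediction set $\mathcal B$, whose risk
$$u(\mu)=\inf_{b\in\mathcal B}\sum_a\mu(a)\ell(a,b)$$
vanishes exactly on point masses. The distortion itself is a pixel loss, and we denote its risk by $v$.

The same formula defines $u$ on nonnegative measures. It is concave and homogeneous, and for $\tau\ge0$,
$$\xi\ge\tau\mu\ \Longrightarrow\ u(\xi)\ge\tau u(\mu).\tag{1}$$
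On measures over a fixed finite set, $u$ is continuous: it is an infimum of linear functions, and (1) gives lower semicontinuity.

An encoder is *$\ell$-optimal* if it minimizes, at the given rate, the expected average loss attainable by an unconstrained decoder. Such encoders exist by Lemma 3 below.

### 2.3 Three Constants

For laws $\mu,\nu$, let $\Delta(\mu,\nu)$ be the mean distortion between independent samples, and put $q(\mu)=\Delta(\mu,\mu)$. Define
$$\alpha_\ell=\inf_{\mu,\nu}\frac{2\Delta(\mu,\nu)}{u(\mu)+u(\nu)},\qquad
\beta_\ell=\sup_\mu\frac{q(\mu)}{u(\mu)},\qquad
\kappa=\sup_{\mu,\nu}\frac{q(\mu)+q(\nu)}{2\Delta(\mu,\nu)},$$
over laws on $\mathcal A$ for which the denominator is positive. For $\ell=\Delta$ we write $\alpha,\beta$. An upper bound with an infinite constant is vacuous.

The definitions give $1\le\kappa\le\beta_\ell/\alpha_\ell$. Moreover,
$$1\le\alpha\le2\le\beta\le2\kappa.\tag{2}$$
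Indeed, $\Delta(\mu,\nu)\ge\max\{v(\mu),v(\nu)\}$ gives $\alpha\ge1$. Optimizing over point masses $\nu$ gives $\alpha\le2$ and $\beta\le2\kappa$. Taking $\mu=(1-\varepsilon)\delta_a+\varepsilon\delta_b$ with $\varepsilon\to0$ gives $\beta\ge2$.

## 3. Main Results and Proposed Training Framework

### 3.1 Analysis of the Worst-Case Costs

Fix a perfect-perception code. Let $L_z,Q_z$ be the laws of $Y,\hat Y$ given $Z=z$, and let $\mu_{i,z},\hat\mu_{i,z}$ be their marginals at pixel $i$. Write $\langle\cdot\rangle$ for the average over $z\sim p_Z$ and uniform $i\le tN$. Conditional independence gives
$$\mathbb E\Delta(Y,\hat Y)=\langle\Delta(\mu_{i,z},\hat\mu_{i,z})\rangle.\tag{3}$$

**Lemma 1.** *For every $\theta\in[0,1]$, some encoder has codeword law $p_Z$ and posteriors $(1-\theta)L_z+\theta Q_z$.*

This holds because both families average to $p_Y$. The case $\theta=1$ is the reversal used by Yan et al.

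Let $U^*$ be the optimal $\ell$-loss at rate $R$. By Lemma 1, both $\langle u(\mu_{i,z})\rangle$ and $\langle u(\hat\mu_{i,z})\rangle$ are at least $U^*$. Hence (3) is at least $\alpha_\ell U^*$. On the other hand, $q\le\beta_\ell u$, so an $\ell$-optimal encoder followed by posterior sampling has distortion at most $\beta_\ell U^*$. Thus
$$\alpha_\ell U^*\le D_t(R,0)\le\beta_\ell U^*.\tag{4}$$

**Theorem 1 (cost of perception).** *For every source, $R$ and $t$,*
$$\alpha D_t(R,\infty)\le D_t(R,0)\le\beta D_t(R,\infty).$$
*Neither constant can be improved, for any fixed $t$ or after taking the infimum over $t$.*

We next consider the decoder. Lemma 1 with $\theta=1/2$, together with
$$q\Big(\frac{\mu+\nu}2\Big)=\frac{q(\mu)+q(\nu)}4+\frac{\Delta(\mu,\nu)}2\le\frac{1+\kappa}2\,\Delta(\mu,\nu),\tag{5}$$
gives the first half of the following result.

**Theorem 2 (posterior sampling).** *For every source, $R$ and $t$,*
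$$D_t^{\rm ps}(R)\le\frac{1+\kappa}2\,D_t(R,0).$$
*Conversely, for every $0<c<(1+\kappa)/2$ there is $\delta>0$ such that, for every $N$, some source on $\mathcal A^N$ satisfies*
$$D_t^{\rm ps}(\delta N)>c\,D_t(1,0)\quad\text{for all }t.$$

The constant is therefore sharp even when posterior sampling receives linearly many bits and its competitor receives one. Sharpness in Theorems 1 and 2 is proved in Appendix A.

We now let the decoder be arbitrary and restrict the encoder.

**Theorem 3 (encoders trained with a pixel loss).** *Let $\ell$ be a pixel loss.*

*(i) Every $\ell$-optimal encoder, followed by posterior sampling, has distortion at most $(\beta_\ell/\alpha_\ell)D_t(R,0)$.*

*(ii) For every $0<c<\beta_\ell/\alpha_\ell$ there are a source and a rate $R$ such that, for all $t$, every $\ell$-optimal encoder $E$ has $D(E)>c\,D_t(R,0)$.*

*(iii) The minimum of $\beta_\ell/\alpha_\ell$ over pixel losses is $\kappa$. If $\kappa<\infty$, it is attained by the following loss, whose predictions are laws $\nu$ on $\mathcal A$:*
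$$\ell^\star(a,\nu)=2\kappa\Delta(\delta_a,\nu)-g(\nu),\qquad g(\nu)=\inf_\xi\,[2\kappa\Delta(\xi,\nu)-q(\xi)].$$

Part (i) was shown in deriving (4). The rest is proved in Appendix B.

One might hope to do much better with a loss on whole images, such as a deep-feature distance. The next result, proved in Appendix C, limits every such attempt.

**Theorem 4 (arbitrary losses).** *Let $t=1$. For each $N$, fix any function $\ell_N:\mathcal A^N\times\mathcal B_N\to[0,\infty)$, independently of the source. For every $0<c<(1+\kappa)/2$ there are $N$, a source on $\mathcal A^N$, a rate $R$ and an $\ell_N$-optimal encoder $E$ with $D(E)>c\,D_1(R,0)$.*

The best guarantee for arbitrary losses thus lies between $(1+\kappa)/2$ and $\kappa$. We do not determine it when $1<\kappa<\infty$.

These bounds identify exactly when the results of Yan et al. hold. Proofs of the corollaries are in Appendix D.

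**Corollary 1.** *The following are equivalent.*

1. *$\Delta(a,b)=\|\phi(a)-\phi(b)\|^2$ for a map $\phi$ into a Hilbert space.*
2. *$D_t^{\rm ps}(R)=D_t(R,0)$ for all sources, $R$ and $t$.*
3. *For some source-independent losses $\ell_N$, every $\ell_N$-optimal one-shot encoder is optimal under perfect perception.*

**Corollary 2.** *The following are equivalent, and the constant in the first statement is necessarily 2.*

1. *$D_t(R,0)$ is a fixed multiple of $D_t(R,\infty)$ for all sources, $R$ and $t$.*
2. *Every $\Delta$-optimal encoder is optimal under perfect perception.*
3. *$\Delta(a,b)=\|\phi(a)-\phi(b)\|^2$, where $\phi(\mathcal A)$ has convex closure in a Hilbert space.*

**Corollary 3.** *Let $\Delta=d^2$ for a complete geodesic space $(\mathcal A,d)$. Then $D_t(R,0)\le2D_t(R,\infty)$ always holds if and only if the space has nonnegative Alexandrov curvature. The reverse inequality always holds if and only if the space is CAT(0).*

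### 3.2 A Framework for Every Symmetric Distortion

When $\kappa=1$, we have $g=q$, and $\ell^\star$ is twice the kernel score (Gneiting and Raftery, 2007). Training the encoder with this score makes the two-stage design optimal. When $\kappa>1$, Theorem 2 shows that the decoding rule must change. A small change suffices.

**Proposition 1.** *For every perfect-perception code $Y\to Z\to\hat Y$, there is an encoder with output $(Z',S)$, where $Z'\sim p_Z$ and $S$ is a fair bit independent of $Z'$, with the following property. Sampling from the posterior of $(Z',1-S)$ gives perfect perception and the distortion of the original code.*

*Proof.* Set $p(y,z,0)=\frac12p_Z(z)L_z(y)$ and $p(y,z,1)=\frac12p_Z(z)Q_z(y)$. The input and output laws both equal $\frac12\sum_zp_Z(z)(L_z+Q_z)=p_Y$. Given $Z'=z$, the input-output pair has law $\frac12(L_z\otimes Q_z+Q_z\otimes L_z)$. Symmetry of $\Delta$ completes the proof. ∎

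This gives a three-step procedure.

*i) Encoder optimization.* Over encoders with $H(Z')\le tR$ and $S$ fair and independent of $Z'$, minimize the mean distortion between independent samples from the posteriors of $(Z',0)$ and $(Z',1)$.

*ii) Decoder optimization.* Fit a conditional generator to $p_{Y|Z',S}$, with no distortion loss.

*iii) Decoding.* Flip $S$ and run the generator.

If both optimizations are exact, the distortion is at most $D_t(R,0)$ at rate $R+1/t$. Step i) compares two posteriors, so it is not a reconstruction loss of the kind covered by Theorem 4.

## 4. Illustration

### 4.1 Common Distortion Measures

Take $\Delta=|a-b|^4$. Suppose half of the images are identically zero and the others consist of independent uniform signs. A one-bit code that names the texture and outputs the *other* texture has distortion 1 and perfect perception. By Appendix A, every posterior-sampling code with $o(N)$ bits per image has distortion at least $5/2-o(1)$.

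The last three columns below are worst-case factors relative to $D_t(R,0)$.

| Distortion | $\alpha$ | $\beta$ | Classical encoder | Best pixel loss | Posterior sampling |
|---|---|---|---|---|---|
| $\lvert a-b\rvert^p$ on $\mathbb R$, $1\le p\le2$ | $2^{p-1}$ | $2$ | $2^{2-p}$ | $1$ | $1$ |
| $\lvert a-b\rvert^p$ on $\mathbb R$, $p>2$ | in $[1,2]$ | $2^{p-1}$ | $2^{p-1}/\alpha$ | $2^{p-2}$ | $(1+2^{p-2})/2$ |
| Hamming | $1$ | $2$ | $2$ | $1$ | $1$ |
| Any metric | $1$ | $2$ | $2$ | $\le2$ | $\le3/2$ |
| Distance in $\ell_\infty$ | $1$ | $2$ | $2$ | $2$ | $3/2$ |

For the first two rows, Theorem 1.2 of Naor and Oleszkiewicz (2019) gives
$$q(\mu)+q(\nu)\le\max\{2,2^{p-1}\}\,\Delta(\mu,\nu),$$
and also $v(\mu)+v(\nu)\le2^{2-p}\Delta(\mu,\nu)$ for $1\le p\le2$. The uniform law on $\{\pm1\}$ has $v=1$ and $q=2^{p-1}$. With (2), these facts give the listed values.

For a metric, the triangle inequality gives $\beta=2$, and a uniform two-point law gives $\alpha=1$. Hence $\kappa\le2$. The uniform laws on the two sides of the complete bipartite graph $K_{m,m}$ give $\kappa\ge2(1-1/m)$ for its path metric, and all these metrics embed isometrically in $\ell_\infty$. Hamming distortion is a squared Hilbert distance by one-hot encoding.

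The distortion $1-\mathrm{SSIM}$ also has $\kappa=1$, for the usual two-factor SSIM with positive stabilizing constants. Each factor has the form
$$\frac{2f(a)\cdot f(b)+c}{\|f(a)\|^2+\|f(b)\|^2+c}
=\int_0^\infty\big(2f(a)\cdot f(b)+c\big)\,e^{-s\|f(a)\|^2}e^{-s\|f(b)\|^2}e^{-sc}\,ds,$$
which is a positive semidefinite kernel with unit diagonal. Products and averages preserve this property, so $1-\mathrm{SSIM}$ is a squared Hilbert distance.

### 4.2 Related Works

The results of Yan et al. have been extended under MSE to intermediate perception levels (Freirich et al., 2021; Yan et al., 2022). Encoder reuse with shared randomness is studied, again under MSE, by Zhang et al. (2021) and Qu et al. (2025). Qu et al. and Hussein et al. (2026) name other distortion measures as a direction for further work.

The closest results beyond MSE concern low-rank optimal transport, since a perfect-perception code with $k$ codewords is a self-coupling of nonnegative rank at most $k$. Scetbon and Cuturi (2022) prove that a symmetric factorization is optimal for costs of negative type. This is the fixed-length form of the implication $1\Rightarrow2$ in Corollary 1, which we do not claim as new. Schmidt et al. (2026) give constant-factor reductions from low-rank transport to clustering for metric and kernel costs. Theorem 2 supplies the converse to the result of Scetbon and Cuturi, for costs averaged over coordinates, and the exact self-coupling constant. Its proof also applies to a fixed number of codewords.

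For powers of a norm, $2\kappa$ is the roundness modulus of Naor and Oleszkiewicz, who also use the mixture identity in (5). The geometric characterizations behind our corollaries are due to Schoenberg (1938), Lang and Schroeder (1997) and Sturm (1999, 2003). What is new here is that these one-pixel quantities are the exact worst-case constants of the coding problems.

Lemma 2 is a second-moment argument of the kind used in list decoding. The restriction step in Appendix C is inspired by the local invariance of optimal posteriors in rational inattention (Caplin et al., 2022).

## 5. Conclusion

For symmetric per-pixel distortions without shared randomness, the constants $\alpha,\beta,\kappa$ determine how far the doubling law, encoder reuse and posterior sampling can fail. The first two characterize MSE up to a change of coordinates. The third characterizes squared Hilbert distances, and one flipped bit repairs it for every other symmetric distortion. Our extremal sources are synthetic, so the bounds do not predict the losses on natural images.

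# Supplementary Material

## A. Sharpness in Theorems 1 and 2

For $\beta$, take $N=1$, $X\sim\mu$ and $R=0$. Then $D_t(0,0)=q(\mu)$ and $D_t(0,\infty)=v(\mu)$.

For the other constants, fix laws $\nu_0,\nu_1$, not both point masses. Let $K$ be the largest distortion on the union of their supports, and let $\rho$ be their smallest positive mass. Draw a fair bit $B$, and then draw $N$ independent pixels from $\nu_B$.

An encoder can sample $B$ from its posterior given $X$. A decoder that outputs $N$ independent pixels from $\nu_{1-B}$ has perfect perception. Therefore
$$D_t(1,0)\le\Delta(\nu_0,\nu_1).\tag{6}$$

Now take any encoder of rate $R$. Let $\mathbf B$ collect the $t$ bits, and let $B(i)$ be the bit governing pixel $Y_i$. The pixels are independent given $\mathbf B$, so
$$\sum_{i\le tN}I(Y_i;Z\mid\mathbf B)\le I(Y;Z\mid\mathbf B)\le tR.$$
Let $e_i$ be the total variation distance between $p_{Y_i|Z,\mathbf B}$ and $\nu_{B(i)}$. The inequalities of Pinsker and Jensen give
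$$\frac1{tN}\sum_i\mathbb Ee_i\le\sqrt{R/N}.\tag{7}$$

**The constant $\alpha$.** We have $p_{Y_i|Z,\mathbf B}\ge(1-e_i/\rho)_+\,\nu_{B(i)}$. Revealing $\mathbf B$ can only help a classical decoder, so (1) and (7) give
$$D_t(1,\infty)\ge\frac{v(\nu_0)+v(\nu_1)}2-\frac K{\rho\sqrt N}.$$
Choose $\nu_0,\nu_1$ nearly attaining $\alpha$, let $N$ be large, and compare with (6). Neither estimate depends on $t$. This proves Theorem 1.

**The constant $(1+\kappa)/2$.** Write $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$. Since $c<(1+\kappa)/2$ and $\kappa\ge1$, we can choose the pair so that
$$q(\nu_0)+q(\nu_1)\ge2\Delta(\nu_0,\nu_1),\qquad q(\nu_{1/2})>c\,\Delta(\nu_0,\nu_1).$$
(When $\kappa=1$, take $\nu_0=\nu_1$.) The first inequality makes $\theta\mapsto q(\nu_\theta)$ convex.

Put $\theta_i=\Pr(B(i)=1\mid Z)$, which has mean $1/2$. By convexity of total variation, $p_{Y_i|Z}$ is within $\mathbb E[e_i\mid Z]$ of $\nu_{\theta_i}$. The function $q$ is $2K$-Lipschitz in total variation. Jensen's inequality and (7) now give
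$$D_t^{\rm ps}(R)\ge q(\nu_{1/2})-2K\sqrt{R/N}.$$
Take $R=\delta N$ with $\delta$ small and compare with (6). ∎

## B. Proof of Theorem 3

The following lemma shows that, for a suitable codebook, uncertainty about the message forces proportional uncertainty about a typical pixel.

**Lemma 2.** *For every law $\mu$ there is a sequence $\varepsilon_M\to0$ with the following property. If $A_1,\dots,A_M$ are independent with law $\mu$, and $w$ is any fixed law on $[M]$, then some random $\tau\in[0,1]$ satisfies*
$$\sum_jw_j\delta_{A_j}\ge\tau\mu,\qquad\mathbb E\tau\ge\frac{H(w)}{\log M}-\varepsilon_M.$$

*Proof.* Put $\eta=1/\log M$. Call $j$ light if $w_j\le\eta$, and let $\pi$ be the total light mass. At most $1/\eta$ indices are not light, so
$$H(w)\le1+\log(1/\eta)+\pi\log M.$$
For $a$ in the support of $\mu$, set
$$S_a=\frac1{\mu(a)}\sum_{j\text{ light}}w_j\mathbf 1\{A_j=a\}.$$
This variable has mean $\pi$ and variance at most $\eta/\mu(a)$. Let $\tau=\min_aS_a$. The required domination holds, and $\tau\le\sum_a\mu(a)S_a=\pi\le1$. Finally, $\mathbb E\tau\ge\pi-\sum_a\sqrt{\eta/\mu(a)}$. ∎

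**Two codebooks.** For a law $\mu$ with rational masses, take an array with $M$ rows whose uniformly random column has law $\mu^{\otimes M}$. Call its rows $s_1,\dots,s_M$.

For rational $\nu_0,\nu_1$, not both point masses, take an array with $2M$ rows and two equally long halves. A random column has law $\nu_0^{\otimes M}\otimes\nu_1^{\otimes M}$ in one half and $\nu_1^{\otimes M}\otimes\nu_0^{\otimes M}$ in the other. Call its rows $r_{b,j}$, with side $b\in\{0,1\}$ and $j\in[M]$. Then
$$\Delta(r_{0,j},r_{1,j'})=\Delta(\nu_0,\nu_1)\ \text{ for all }j,j',\qquad
\Delta(r_{b,j},r_{b,j'})=\frac{q(\nu_0)+q(\nu_1)}2\ \text{ for }j\ne j'.\tag{8}$$

**Proof of (ii).** Write $\bar u=(u(\nu_0)+u(\nu_1))/2$. By continuity, there are rational laws with
$$\frac{q(\mu)}{u(\mu)}\cdot\frac{\bar u}{\Delta(\nu_0,\nu_1)}>c.$$
We can therefore choose a rational $\lambda\in(0,1)$ such that
$$(1-\lambda)\bar u>\lambda u(\mu),\qquad\lambda q(\mu)>c(1-\lambda)\Delta(\nu_0,\nu_1).\tag{9}$$

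Let $X=(s_W,r_{B,V})$, where $W,V\in[M]$ and $B\in\{0,1\}$ are independent and uniform. Repeat columns so that the first part contains a fraction $\lambda$ of the pixels. Set $R=1+\log M$. Below, $o(1)$ refers to $M\to\infty$ and is uniform in $t$ and in the code.

Sending $(W,B)$ and outputting $(s_W,r_{1-B,V'})$, with a fresh uniform $V'$, gives
$$D_t(R,0)\le(1-\lambda)\Delta(\nu_0,\nu_1).\tag{10}$$
Sending $(V,B)$ instead, with a constant prediction on the first part, gives $U^*\le\lambda u(\mu)$.

Take any $\ell$-optimal encoder and put
$$h=\frac{\sum_{k\le t}H(W_k\mid Z,\mathbf B)}{t\log M},\qquad
h'=\frac{\sum_{k\le t}H(V_k\mid Z,\mathbf B)}{t\log M}.$$
Since $H(\mathbf W,\mathbf V\mid Z,\mathbf B)\ge2t\log M-tR$, we have $h+h'\ge1-o(1)$. Reveal $\mathbf B$ to the decoder, and apply Lemma 2 and (1) to the posterior of each $W_k$ and $V_k$. This yields
$$\lambda u(\mu)\ge U^*\ge\lambda u(\mu)\,h+(1-\lambda)\bar u\,h'-o(1).$$
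Consequently $[(1-\lambda)\bar u-\lambda u(\mu)](1-h)\le o(1)$. By (9), $h=1-o(1)$.

Removing the conditioning on $\mathbf B$ cannot decrease entropy. Applying Lemma 2 again, the pixels of the first part satisfy $\mu_{i,z}\ge\tau_{i,z}\mu$, where $\tau_{i,z}\in[0,1]$ has average $1-o(1)$.

Consider any perfect-perception decoder. On these pixels its laws $\hat\mu_{i,z}$ are supported on the support of $\mu$, and their average is $\mu$. If $K$ bounds $\Delta$ on that support, then
$$\Delta(\mu_{i,z},\hat\mu_{i,z})\ge\Delta(\mu,\hat\mu_{i,z})-K(1-\tau_{i,z}).$$
Averaging gives $D(E)\ge\lambda q(\mu)-o(1)$. With (9) and (10), this proves (ii) for large $M$.

**Proof of (iii).** We already know $\beta_\ell/\alpha_\ell\ge\kappa$, so assume $\kappa<\infty$. The definition of $\kappa$ gives $g\ge q$. Taking $\xi=\delta_a$ in the definition of $g$ shows $\ell^\star\ge0$. Hence $\ell^\star(a,\delta_a)=-g(\delta_a)=0$.

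Let $u^\star$ be the risk of $\ell^\star$. Since $g(\nu)\le2\kappa\Delta(\mu,\nu)-q(\mu)$, we have $u^\star\ge q$. Thus $\ell^\star$ is a pixel loss and $\beta_{\ell^\star}\le1$.

Since $g\ge q$, we also have $u^\star(\nu)=\inf_\xi[2\kappa\Delta(\nu,\xi)-g(\xi)]\le g(\nu)$. Therefore
$$u^\star(\mu)+u^\star(\nu)\le[2\kappa\Delta(\mu,\nu)-g(\nu)]+g(\nu)=2\kappa\Delta(\mu,\nu),$$
so $\alpha_{\ell^\star}\ge1/\kappa$. ∎

## C. Proof of Theorem 4

**Lemma 3.** *For any finite source, finite nonnegative loss and entropy budget, an optimal encoder exists that randomizes at no more than one source point, and there between two codewords.*

*Proof.* Let the source have $n$ points. Given an encoder, fix its posteriors and vary their weights while preserving the source law and the loss. These are $n+1$ linear equations. Entropy is concave, so it is minimized at a vertex, which has at most $n+1$ positive weights.

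It thus suffices to consider encoders with $n+1$ codewords. They form a product of simplices, on which the entropy and the loss $\sum_zu(p_{X,Z}(\cdot,z))$ are continuous and concave. An optimum therefore exists.

Choose an optimum lying in a face of least dimension. It lies in the relative interior of that face, so both functions have affine majorants on the face that are exact at the optimum. If the dimension were at least two, some direction would keep the entropy majorant constant without increasing the loss majorant. Following it to the boundary would give an optimum in a smaller face. The face is therefore a vertex or an edge. ∎

If $\kappa=1$, Theorem 4 holds for any nonconstant source at rate zero. Otherwise we may assume $c\ge1$. Choose rational $\nu_0,\nu_1$ and a number $c'$ such that
$$k=\frac{q(\nu_0)+q(\nu_1)}{2\Delta(\nu_0,\nu_1)}>1,\qquad c<c'<\frac{1+k}2.$$
We will choose $M,J,T,\Lambda$ large, in that order.

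**Step 1: islands.** Make $T$ copies of the rows $r_{b,j}$, called islands. Distinguish them by appending distinct tags, repeated sufficiently often. By (8), in suitable units, two distinct images have distortion

- $1$ on opposite sides of one island;
- $k$ on the same side of one island;
- at least $\Lambda\ge k$ in different islands.

Let $C$ be a set of $n\ge2$ points in one island, with $n_0,n_1$ points on the two sides. Its uniform law $p_C$ satisfies
$$q(p_C)=\frac{k(n_0^2+n_1^2-n)+2n_0n_1}{n^2}\ge\max\Big\{\frac12,\ \frac{1+k}2-\frac kn\Big\}.$$
Use the second bound when $n$ exceeds a large constant and the first otherwise. For sufficiently large $M\ge6$, this gives
$$q(p_C)\ge c'\,\frac{\log n}{\log M}\qquad(2\le n\le2M).\tag{11}$$

For a source uniform on a set $\Omega$ of these images, define the *cost* of a code as $|\Omega|\,\mathbb E\Delta$. Define its *saving* as
$$|\Omega|\,(\log|\Omega|-H(Z))=\sum_zn_z\log n_z,\qquad n_z=|\Omega|\,p_Z(z).$$
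Suppose $\Omega$ contains $j$ complete islands. On those islands, send only the island and side, and output a uniform point of the opposite side. Encode all other points losslessly. This perfect-perception code has
$$\text{saving }2Mj\log M\quad\text{and}\quad\text{cost }2Mj.\tag{12}$$

**Step 2: an optimal encoder on all islands.** Suppose the theorem fails for $c$. Take the uniform source on all $T\ge6McJ+3$ islands, at the rate corresponding to saving $2MJ\log M$. Let $E$ be an $\ell_N$-optimal encoder given by Lemma 3. By our supposition and (12), it has a perfect-perception decoder of cost at most $2McJ$.

Take $\Lambda>2McJ$. Two deterministically encoded points in different islands cannot share a codeword, since this alone would cost at least $\Lambda$. Hence the randomized point, if any, and the other users of its codewords occupy at most three islands. Call the remaining islands regular. The encoder partitions each regular island into cells.

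Let $m$ be the number of regular islands containing a cell with at least two points. Every such cell costs at least 1, so $m\le2McJ$.

Each of these islands contributes at most $2M\log(2M)\le4M\log M$ to the saving. The other regular islands contribute zero. The exceptional islands together contribute at most $6M\log(6M)\le12M\log M$. Since the saving is at least $2MJ\log M$, we obtain $m\ge J/2-3$.

**Step 3: restricting the source.** Choose one non-singleton cell $C_i$ in each of those $m$ islands, and put
$$\sigma=\frac{\sum_i|C_i|\log|C_i|}{2M\log M},\qquad j=\lceil\sigma\rceil.$$
Then $m/(M\log M)\le\sigma\le j\le2m$. At least $T-3-m\ge2m$ regular islands consist entirely of singleton cells. Let $\Omega'$ be the union of $j$ such islands and the cells $C_i$.

Let $E'$ be the restriction of $E$ to the uniform source on $\Omega'$, and let $R'$ be its entropy. Then $E'$ is $\ell_N$-optimal at rate $R'$. Indeed, $E$ shares no codeword between $\Omega'$ and its complement. A better encoder on $\Omega'$ could be substituted using fresh codewords, which would lower the loss of $E$ without raising its entropy.

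The saving of $E'$ is $2M\sigma\log M$. By (12), some perfect-perception code of rate $R'$ has cost $2Mj\le2M(\sigma+1)$.

Now consider any perfect-perception decoder for $E'$. On receiving the codeword of $C_i$, it can output each point of $C_i$ with probability at most $1/|C_i|$, because its overall output is uniform on $\Omega'$. Every other available output lies in another island, at distortion at least $\Lambda\ge k$. Since distortions within $C_i$ are at most $k$, the conditional distortion is at least $q(p_{C_i})$. By (11), the total cost is at least
$$\sum_i|C_i|\,q(p_{C_i})\ge2Mc'\sigma.$$
As $J\to\infty$, the lower bound on $\sigma$ tends to infinity. For large $J$ we have $c'\sigma>c(\sigma+1)$, so $D(E')>c\,D_1(R',0)$. This contradicts our supposition. ∎

## D. Proofs of the Corollaries

**Corollary 1.** The condition $\kappa=1$ says that $\sum_{a,b}w_aw_b\Delta(a,b)\le0$ for every finitely supported $w$ of sum zero, because each such $w$ is a multiple of a difference of two laws. By Schoenberg (1938), this is equivalent to statement 1. Theorem 2 makes it equivalent to statement 2. Theorem 3 shows that it implies statement 3, and Theorem 4 with $c=1$ gives the converse. ∎

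**Corollary 2.** By Theorems 1 and 3, each of statements 1 and 2 is equivalent to $\alpha=\beta$. By (2), the common value must be 2.

If $\alpha=\beta=2$, then $\kappa=1$, so $\Delta$ is a squared Hilbert distance. Let $m_\mu$ and $V_\mu$ be the mean and total variance of $\phi$ under $\mu$. Then
$$v(\mu)=V_\mu+\operatorname{dist}(m_\mu,\phi(\mathcal A))^2,\qquad
\Delta(\mu,\nu)=V_\mu+V_\nu+\|m_\mu-m_\nu\|^2.$$
Taking $\nu=\mu$ in the definition of $\alpha$ forces the distance in the first formula to vanish for every $\mu$. Thus $\phi(\mathcal A)$ has convex closure. Conversely, under statement 3 these formulas give $v(\mu)=V_\mu$ and $\alpha=\beta=2$. ∎

**Corollary 3.** By Theorem 1 and (2), the two inequalities are equivalent to $\beta=2$ and $\alpha=2$, respectively. We use two known facts about complete geodesic spaces.

1. Nonnegative Alexandrov curvature is equivalent to $q(\mu)\le2v(\mu)$ for all finitely supported $\mu$ (Lang and Schroeder, 1997; Sturm, 1999).
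2. The CAT(0) property is equivalent to $q(\mu)\ge2v(\mu)$ for all such $\mu$. In a CAT(0) space, each $\mu$ has a barycenter $b_\mu$ with $\Delta(\mu,\delta_a)\ge v(\mu)+d(b_\mu,a)^2$ for all $a$ (Sturm, 2003, Section 4).

The first fact settles $\beta=2$. If $\alpha=2$, taking $\nu=\mu$ and using the second fact shows that the space is CAT(0). Conversely, averaging the barycenter inequality over $a\sim\nu$ gives $\Delta(\mu,\nu)\ge v(\mu)+v(\nu)$, so $\alpha=2$. ∎
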